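# Robust Constrained Markov Decision Processes Beyond Stationary Policies: A Conic Approximation Independent of the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discounted constrained Markov decision process whose transition probabilities may vary over time within a convex $s$-rectangular set. Stationary policies, for which a finite reformulation is known, are not optimal in this model. We prove that the problem over all history-dependent policies has a finite formulation, accurate to any $\varepsilon>0$, whose number of unknowns depends only on $\varepsilon$ and the numbers of states and constraints. From these three numbers one can compute a finite list of ellipsoids whose translates describe an $\varepsilon$-optimal policy for every instance, whatever its actions, costs, uncertainty set and discount factor $\alpha$. The translations solve one unconstrained Bellman equation, and a second-order cone program then handles the constraints. For strictly feasible problems of fixed dimensions with polyhedral and second-order cone uncertainty, the optimal value can therefore be approximated with a number of arithmetic operations independent of $\alpha$ and of all other data. A five-state machine replacement problem shows that polytopes cannot replace the ellipsoids, since they need $\Omega((1-\alpha)^{-1/2})$ vertices.

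## 1 Introduction

In a Markov decision process (MDP), a decision-maker observes the state of a system, chooses an action, pays a running cost, and sees the system move at random to its next state. A constrained MDP (CMDP) has several running costs. The expected discounted value of one is minimized, while the others must respect given bounds. When the transition probabilities are known, stationary policies are optimal and the problem is a linear program [1]. The discount factor enters that program only as a coefficient, so a long horizon does not make it larger.

Transition probabilities are usually estimated, and robust MDPs guard against estimation errors by optimizing the worst case over an uncertainty set. For a single cost and a convex rectangular set, stationary policies remain optimal, and the problem reduces to a Bellman equation with one unknown per state [2–4]. This finite description also underlies the analysis of discount factors close to one [5, 6].

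When constraints and uncertainty occur together, each cost has its own worst case, and stationary policies cease to be optimal [7]. Varagapriya [8] poses the robust CMDP problem over history-dependent policies, for $s$-rectangular sets defined by polyhedral and second-order cone constraints. That work then restricts the problem to stationary policies, accepting a loss of optimality, and obtains a second-order cone programming (SOCP) problem with bilinear constraints. The stationary problem is NP-hard in general [9].

Existing methods that use memory discretize a budget or a Pareto set. In [10], the state of a finite-horizon problem is augmented with a budget on a grid that grows with the horizon. The result is compared with policies that meet the constraint on every trajectory. For turn-based games with several objectives, Pareto sets are approximated by iterating on polytopes, instance by instance [11, 12]. The difficulty is that an approximation error is made at every step, and these errors can accumulate over the horizon. The closest earlier result that avoids this accumulation is due to Ziliotto [13]. He discretizes beliefs with an error uniform in the discount factor, for games with incomplete information and a single non-absorbing state.

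We show that the accumulation can be avoided in every robust CMDP, with one approximation scheme for all instances. Relative to [8], our contributions are the following.

- We optimize over all history-dependent policies and allow every compact convex $s$-rectangular uncertainty set. No mixing assumption is made.
- We reduce the problem, up to $\varepsilon$, to a finite unconstrained Bellman equation followed by one SOCP problem. The number of unknowns depends only on $\varepsilon$ and the numbers of states and constraints (Theorem 1).
- For the uncertainty sets of [8], we bound the arithmetic work independently of the data. We also bound the number of $\varepsilon$-fluctuations of the optimal value as the discount factor varies. The second bound extends to relative entropy sets (Theorem 2).
- We show that the curvature of the approximating sets is essential. Neither polytopes nor finite-memory policies of bounded size achieve the same guarantee (Proposition 1).

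The results have two limitations. First, as in [2, 10], nature may change the transition probabilities over time. This agrees with the time-invariant uncertainty of [8] for stationary policies and is more conservative for other policies. Second, our size bound is computable, but we give no useful estimate of it. The result is structural and does not yet provide a practical solver.

Several ingredients are classical. We use self-generating sets [14], the belief formulation of games with incomplete information [15], and a min-plus finite element scheme [16, 17]. The error analysis borrows Perron's method, doubling of variables and Jensen's lemma from the theory of viscosity solutions [18]. It also uses a strictly convex perturbation in the spirit of [19]. The new step is a local improvement that adds one ellipsoid to a whole group of states, with offsets chosen so that no error accrues while the system moves inside the group.

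Section 2 fixes notation. Section 3 defines the robust problem and proves the main results. Section 4 treats a machine replacement problem, and Section 5 concludes. The appendices prove the classical facts in the form we need.

## 2 Constrained Markov decision processes

Let $S$ be a finite set of states, $A(s)$ a finite set of actions at $s$, $\gamma$ an initial distribution, and $\alpha\in(0,1)$ a discount factor. There is an objective cost $d^0$, and there are $K\ge1$ constraint costs $d^1,\dots,d^K$ with bounds $\xi=(\xi_1,\dots,\xi_K)$. After scaling, we may assume
$$d(s,a)=\big(d^0(s,a),\dots,d^K(s,a)\big)\in[0,1]^{K+1}.$$

A history-dependent policy $f\in F_{HD}$ assigns a distribution on $A(s_t)$ to each history $(s_0,a_0,\dots,s_t)$. It is stationary if this distribution depends only on $s_t$. The expected discounted costs are
$$D^k_\alpha=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb E\,d^k(s_t,a_t),\qquad k=0,\dots,K.$$
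The classical CMDP problem minimizes $D^0_\alpha$ subject to $D^k_\alpha\le\xi_k$ for $k\ge1$.

We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. In $\mathbb R^{K+1}$, let
$$H=\{x:\mathbf 1^Tx=1\},\qquad H_0=\{x:\mathbf 1^Tx=0\},\qquad \Delta=\{x\in H:x\ge0\}.$$
The closed ball in $H$ with center $y$ and radius $r$ is $B(y,r)$. Derivatives and Lebesgue measure are taken along $H$.

By the *support function* of a set $Y\subset\mathbb R^{K+1}$ we mean $x\mapsto\inf_{z\in Y}x^Tz$ on $\Delta$. If $Y$ is compact and convex, the separation theorem shows that $z\in Y+\mathbb R^{K+1}_+$ exactly when $x^Tz$ is at least this function for all $x\in\Delta$.

## 3 Robust CMDP problem

For each state $s$, let $\mathcal P(s)$ be a nonempty compact convex set of transition arrays $p=(p(s'|a))_{a\in A(s),\,s'\in S}$. The sets of [8] consist of the arrays $\bar p(s)+\mathfrak u(s)$, where $\bar p(s)$ is observed and
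$$\mathsf B(s)\mathfrak u(s)\le \mathsf b(s),\qquad \|\mathsf M(s)^T\mathfrak u(s)+\mathsf m_0(s)\|\le \mathsf m_1(s)^T\mathfrak u(s)+\mathsf m_2(s).\tag{1}$$

At each time, nature observes the history and selects an element of $\mathcal P(s_t)$ without seeing the current action. Let $J^k(s,f)$ be the supremum of $D^k_\alpha$ over nature's policies, starting from $s$. The robust CMDP problem is
$$z^*(\xi)=\inf_{f\in F_{HD}}\Big\{\sum_s\gamma(s)J^0(s,f)\ :\ \sum_s\gamma(s)J^k(s,f)\le\xi_k,\ \ k=1,\dots,K\Big\},\tag{2}$$
with $\inf\emptyset=+\infty$.

Against a stationary policy, nature faces a discounted MDP and has a time-invariant optimal choice. Hence (2), restricted to stationary policies, is exactly the problem reformulated in [8]. Moreover, every policy feasible for (2) is feasible under time-invariant uncertainty.

Define the achievable sets
$$Z(s)=\{z\in\mathbb R^{K+1}: J(s,f)\le z\text{ for some }f\in F_{HD}\}.$$
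A policy may depend on the initial state. Thus (2) asks for the least $z$ with $(z,\xi)\in\sum_s\gamma(s)Z(s)$.

We describe these sets through their support functions. Fix $s$, a weight vector $x\in\Delta$, arrays $p^0,\dots,p^K\in\mathcal P(s)$, and an action $a$. Draw an index $k$ with law $x$, draw $s'$ with law $p^k(\cdot|a)$, and let $x'\in\Delta$ be the conditional law of $k$ given $s'$. Then
$$\mathbb E\,x'=x.\tag{3}$$
For a continuous function $W$ on $S\times\Delta$, set
$$TW(s,x)=\max_{p^0,\dots,p^K\in\mathcal P(s)}\ \min_{a\in A(s)}\big\{(1-\alpha)x^Td(s,a)+\alpha\,\mathbb E\,W(s',x')\big\}.\tag{4}$$

If $W(s',\cdot)$ is extended to $\mathbb R_+^{K+1}$ by positive homogeneity, the expectation equals $\sum_{s'}W\big(s',(x_kp^k(s'|a))_k\big)$. Hence $TW$ is continuous. The operator $T$ is monotone and satisfies $T(W+t)=TW+\alpha t$ for constants $t$. It is therefore a contraction, and we denote its fixed point by $v$. We call $W$ a *supersolution* if $TW\le W$. Every supersolution satisfies $W\ge v$.

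**Lemma 1.**

(i) *If nonempty compact convex sets $Y(s)$ have support functions that form a supersolution, then $Y(s)\subset Z(s)$ for all $s$.*

(ii) *Each $Z(s)$ is the sum of $\mathbb R^{K+1}_+$ and a compact convex subset of $[0,1]^{K+1}$. Its support function is $v(s,\cdot)$.*

The proof is in Appendix A. The policy constructed there for (i) remembers only a vector in $Y(s_t)$, which bounds its future costs.

We now define the approximation. Let $\mathcal D_m$ be the finite set of functions
$$g(x)=e^Tx-\|Ex\|,$$
where $e\in[-2,2]^{K+1}$, $E\in[-1,1]^{(K+1)\times(K+1)}$, and all entries are multiples of $2^{-m}$. The function $g$ is the support function of the ellipsoid $\{e+E^T\eta:\|\eta\|\le1\}$. Adding a constant to $g$ translates this ellipsoid along $\mathbf 1$. The set $\mathcal D_m$ depends only on $K$ and $m$.

For $\chi\in\mathbb R^{S\times\mathcal D_m}$, define
$$W_\chi(s,x)=\min_{g\in\mathcal D_m}\{g(x)+\chi(s,g)\},\qquad (\Lambda\chi)(s,g)=\max_{x\in\Delta}\{TW_\chi(s,x)-g(x)\}.\tag{5}$$
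The map $\Lambda$ is the Bellman operator of an unconstrained discounted game on the finite set $S\times\mathcal D_m$. In that game nature selects $x$ and the arrays, and the decision-maker selects the action and the next ellipsoid. The map is monotone and satisfies $\Lambda(\chi+t)=\Lambda\chi+\alpha t$, so it has a unique fixed point $\chi_m$. Write $W_m=W_{\chi_m}$.

**Lemma 2.** *The function $W_m$ is the least supersolution of the form $W_\chi$. In particular, $v\le W_m\le1$.*

*Proof.* The equation $\Lambda\chi_m=\chi_m$ gives $TW_m(s,\cdot)\le g+\chi_m(s,g)$ for every $g$, so $TW_m\le W_m$. If $TW_\chi\le W_\chi$, then $\Lambda\chi\le\chi$, and iteration gives $\chi_m\le\chi$. The constant $1$ is a supersolution of the required form, since $0\in\mathcal D_m$. ∎

Given $\chi_m$, we replace $Z(s)$ by the convex hull of the translated ellipsoids. This gives the SOCP problem
$$\begin{aligned}z_m(\xi)=\min_{z,\lambda,\eta}\ \ &z\\ \text{s.t. }\ &\sum_{s}\gamma(s)\sum_{g\in\mathcal D_m}\Big[\lambda(s,g)\big(e_g+\chi_m(s,g)\mathbf 1\big)+E_g^T\eta(s,g)\Big]\le(z,\xi),\\ &\|\eta(s,g)\|\le\lambda(s,g)\quad\forall\,s,g,\qquad \sum_g\lambda(s,g)=1\quad\forall\,s.\end{aligned}\tag{6}$$

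The usual contraction argument bounds $W_m-v$ by a one-step approximation error divided by $1-\alpha$. We need a bound without that divisor. We will show that if $W_m$ is far above $v$, then one more translated ellipsoid lowers it while keeping it a supersolution. This contradicts Lemma 2.

Fix a rational $\varepsilon\in(0,1]$ and put
$$\kappa=\frac{\varepsilon}{8},\qquad \sigma=\frac{\kappa}{K+1},\qquad \Omega=\{y\in H:y\ge-\sigma\mathbf 1\}.$$
Define
$$V(s,y)=v\Big(s,\frac{y+\sigma\mathbf 1}{1+\kappa}\Big)+\kappa,\qquad y\in\Omega.\tag{7}$$

**Lemma 3.** *For every $h\in H_0$ with $\|h\|\le\sigma$, the function $V_h(s,x)=V(s,x+h)$ is a supersolution.*

*Proof.* Put $\iota=h+\sigma\mathbf 1$, so that $\iota\ge0$ and $\mathbf 1^T\iota=\kappa$. Fix $(s,x)$ and arrays $p^0,\dots,p^K$. Let $q=\sum_kx_kp^k$, and define
$$\tilde x=\frac{x+\iota}{1+\kappa},\qquad \tilde p^k=\frac{x_kp^k+\iota_kq}{x_k+\iota_k},$$
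with $\tilde p^k=q$ if the denominator vanishes. By convexity, $\tilde p^k\in\mathcal P(s)$. For every action $a$,
$$\tilde x_k\,\tilde p^k(s'|a)=q(s'|a)\,\frac{x'_k+\iota_k}{1+\kappa}.$$
Thus $(\tilde x,\tilde p)$ gives $s'$ the same law as $(x,p)$ does, and its posterior is $\tilde x'=(x'+\iota)/(1+\kappa)$.

We also have $x^Td(s,a)\le\tilde x^Td(s,a)+\kappa$. Therefore
$$(1-\alpha)x^Td(s,a)+\alpha\,\mathbb EV_h(s',x')\le(1-\alpha)\tilde x^Td(s,a)+\alpha\,\mathbb Ev(s',\tilde x')+\kappa.$$
The minimum of the right side over $a$ is at most $Tv(s,\tilde x)+\kappa=V_h(s,x)$. ∎

Next we state conditions under which a supersolution can be lowered. They concern only a pair of functions, and do not involve the actions, costs, uncertainty set or discount factor.

A *test of level $m$* consists of:

- a function $g(x)=e^Tx-\|Ex\|$ in $\mathcal D_m$, and a polynomial $F$ of degree at most two on $H$;
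- a nonempty set $C\subset S$ and a real number $\omega$;
- points $\bar x\in\Delta$, $\bar y\in H$ and radii $0<r\le R$ with $\|\bar y-\bar x\|+2R\le\sigma$.

We require the following condition.

**(T0)** At every $x\in B(\bar x,2R)$, we have $Ex\ne0$ and the Hessian of $g-F$ is negative definite.

Let $(v,W)$ be any pair of continuous functions on $S\times\Delta$. Define $V$ by (7), and put
$$\theta(s)=\omega+\min_{y\in B(\bar y,2R)}\{V(s,y)-F(y)\},\qquad s\in C.\tag{8}$$
The pair *passes* the test if the following conditions hold for every $s\in C$.

**(T1)** $V(s,y)-F(y)>V(s,\bar y)-F(\bar y)$ for all $y\in H$ with $r\le\|y-\bar y\|\le2R$.

**(T2)** $g(\bar x)+\theta(s)<W(s,\bar x)$, and $g(x)+\theta(s)>W(s,x)$ for all $x\in\Delta$ with $\|x-\bar x\|\ge r$.

**(T3)** $g(x)+\theta(s)>V(s,y)$ for all $x\in\Delta\cap B(\bar x,r)$ and $y\in B(\bar y,r)$.

**(T4)** For the same $x,y$, and all $(s',x')\in S\times\Delta$ with $s'\notin C$ or $\|x'-x\|\ge R$,
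$$W(s',x')-V(s',x'+y-x)<g(x)+\theta(s)-V(s,y)+\big(\nabla g(x)-\nabla F(y)\big)^T(x'-x).$$

These are strict inequalities on compact sets. We call their least slack the *margin*. Changing $v$ and $W$ by at most $\delta$ in the uniform norm changes the margin by at most $4\delta$.

**Lemma 4.** *For every robust CMDP and every $m$, the pair $(v,W_m)$ passes no test of level $m$.*

*Proof.* Suppose that it passes one. Define
$$W'(s,\cdot)=\begin{cases}\min\{W_m(s,\cdot),\,g+\theta(s)\},&s\in C,\\ W_m(s,\cdot),&s\notin C.\end{cases}$$
Then $W'$ has the form $W_\chi$, and by (T2) it is strictly below $W_m$ somewhere. We show that it is a supersolution, contradicting Lemma 2.

At a point where $W'=W_m$, we have $TW'\le TW_m\le W'$. At any other point $(s,x)$, condition (T2) gives $s\in C$, $\|x-\bar x\|<r$ and $W'(s,x)=g(x)+\theta(s)$. Let $y$ attain the minimum in (8) for this $s$. By (T1), $\|y-\bar y\|<r$. Put
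$$h=y-x,\qquad \beta=\nabla g(x)-\nabla F(y),\qquad G=W'(s,x)-V_h(s,x).$$
Then $\|h\|\le\sigma$ and $G=\omega+g(x)-F(y)$. By (T3), $G>0$. We claim that
$$W'(s',x')-V_h(s',x')\le G+\beta^T(x'-x)\qquad\text{for all }(s',x')\in S\times\Delta.\tag{9}$$

If $s'\notin C$ or $\|x'-x\|\ge R$, this follows from (T4) and $W'\le W_m$. Otherwise $x'\in B(\bar x,2R)$ and $x'+h\in B(\bar y,2R)$, so (8) gives
$$W'(s',x')-V_h(s',x')\le g(x')+\theta(s')-V(s',x'+h)\le\omega+g(x')-F(x'+h).$$
The Hessian of $F$ is constant. By (T0), the last expression is therefore concave in $x'$ on $B(\bar x,2R)$. Its value at $x$ is $G$ and its gradient there is $\beta$. This proves (9).

Take expectations in (9). By (3), the linear term vanishes for every choice of arrays and action. Lemma 3 now gives
$$TW'(s,x)\le TV_h(s,x)+\alpha G\le V_h(s,x)+G=W'(s,x).\qquad∎$$

The next lemma concerns functions only.

**Lemma 5.** *Let each $v(s,\cdot)$ be the support function of a nonempty compact subset of $[0,1]^{K+1}$. Let $W$ be continuous, with $\max(W-v)\ge7\kappa$. Then $(v,W)$ passes a test of some level.*

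*Proof.* **Step 1: a contact point.** For $b\in H_0$ with $\|b\|\le\kappa$, consider on $S\times\Delta\times\Omega$ the function
$$\Psi_b(s,x,y)=W(s,x)+\kappa\|x\|^2-V(s,y)-L\|y-x\|^2-b^Ty.$$
Fix $L$ so large that, for all such $b$, every maximizer satisfies $\|y-x\|\le\sigma/2$. Then $B(y,\sigma/2)\subset\Omega$ at every maximizer.

Let $\psi(y)=\max_{s,x}\Psi_0(s,x,y)$. Each $V(s,\cdot)$ is concave, so $\psi+L\|\cdot\|^2$ is convex. By Lemmas 6 and 7 in Appendix B, we can choose $b$ and a maximizer $(\bar s,\bar x,\bar y)$ of $\Psi_b$ such that $\bar y$ is *regular*. This means that every $V(s,\cdot)$ has a second-order Taylor expansion at $\bar y$, and any two of them with the same gradient there have the same Hessian.

Put
$$h=\bar y-\bar x,\qquad G=W(\bar s,\bar x)-V(\bar s,\bar y),\qquad \beta=b-2\kappa\bar x.$$
On $\Delta$ we have $V\le v+2\kappa$. Taking $y=x$ at a maximizer of $W-v$ shows that $\max\Psi_b\ge4\kappa$. Since $\|\bar x\|\le1$ and $\|\bar y\|\le2$, it follows that $G\ge\kappa>0$.

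Comparing the maximum with $\Psi_b(s,x,x+h)$ gives
$$W(s,x)-V(s,x+h)\le G+\beta^T(x-\bar x)-\kappa\|x-\bar x\|^2\qquad\text{on }S\times\Delta.\tag{10}$$

Let $C=\{s:W(s,\bar x)-V(s,\bar y)=G\}$. For $s\in C$, the point $(s,\bar x,\bar y)$ also maximizes $\Psi_b$. Hence $\nabla V(s,\bar y)$ equals $w:=-2Lh-b$, which does not depend on $s$. By regularity, a single positive semidefinite quadratic form $Q$ on $H_0$ satisfies
$$V(s,\bar y+\zeta)=V(s,\bar y)+w^T\zeta-Q(\zeta)+o(\|\zeta\|^2)\qquad\text{for all }s\in C.\tag{11}$$
By (7), $w$ is the orthogonal projection onto $H_0$ of a vector in $[0,1]^{K+1}$. Its entries therefore lie in $[-1,1]$.

**Step 2: the ellipsoid.** Set
$$F(\bar y+\zeta)=w^T\zeta-Q(\zeta)-\tfrac\kappa4\|\zeta\|^2,\qquad Q_1(\zeta)=Q(\zeta)+\tfrac\kappa2\|\zeta\|^2,\qquad e=w+\beta.$$
The entries of $e$ have absolute value at most $1+3\kappa<2$. For $\tau>0$, let $E$ be the symmetric positive semidefinite matrix with
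$$\|Ex\|^2=\tau^4(\mathbf 1^Tx)^2+2\tau^2Q_1\big(x-(\mathbf 1^Tx)\bar x\big).$$
Then $Ex\neq0$ on $H$, and $E\to0$ as $\tau\to0$. For $g(x)=e^Tx-\|Ex\|$ and $\zeta\in H_0$,
$$g(\bar x+\zeta)-g(\bar x)=e^T\zeta-\Phi(\zeta),\qquad \Phi(\zeta)=\sqrt{\tau^4+2\tau^2Q_1(\zeta)}-\tau^2.$$
The function $\Phi$ has the same second-order expansion at $0$ as $Q_1$, and $\Phi\le\min\{Q_1,\tau\sqrt{2Q_1}\}$.

We claim that, for small $\tau$,
$$W(s,x)-W(s,\bar x)<g(x)-g(\bar x)\qquad\text{for all }s\in C,\ x\in\Delta\setminus\{\bar x\}.\tag{12}$$
Write $x=\bar x+\zeta$. By (10), the left side minus $e^T\zeta$ is at most
$$V(s,\bar y+\zeta)-V(s,\bar y)-w^T\zeta-\kappa\|\zeta\|^2.\tag{13}$$
By (11), there is $R_0>0$, independent of $\tau$, such that (13) is less than $-Q_1(\zeta)$ for $0<\|\zeta\|\le R_0$. By concavity, (13) is always at most $-\kappa\|\zeta\|^2$. For small $\tau$, this is less than $-\tau\sqrt{2Q_1(\zeta)}$ whenever $\|\zeta\|\ge R_0$. This proves (12). Fix such a $\tau$, small enough also that the entries of $E$ lie in $(-1,1)$.

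**Step 3: the radii and the offset.** The Hessian of $g-F$ at $\bar x$ is $-\frac\kappa2I$. For $s\in C$, (11) gives
$$V(s,\bar y+\zeta)-F(\bar y+\zeta)=V(s,\bar y)+\tfrac\kappa4\|\zeta\|^2+o(\|\zeta\|^2).$$
Choose $R\le\sigma/4$ so small that (T0) holds and $\bar y$ is the unique minimizer in (8) for every $s\in C$. Then (T1) holds for every $r\in(0,R]$.

Let $\omega=G-g(\bar x)-\vartheta$, with $\vartheta>0$ to be chosen. Then
$$g(\bar x)+\theta(s)=W(s,\bar x)-\vartheta\qquad\text{for all }s\in C.\tag{14}$$
At $x=\bar x$, $y=\bar y$ and $\vartheta=0$, condition (T3) reads $G>0$, and the inequality in (T4) reads
$$W(s',x')-V(s',x'+h)<G+\beta^T(x'-\bar x).$$
By (10) and the definition of $C$, this holds unless $s'\in C$ and $x'=\bar x$. It therefore has positive least slack on the compact set where $s'\notin C$ or $\|x'-\bar x\|\ge R/2$.

By uniform continuity, (T3) and (T4) hold for all sufficiently small $r\le R/2$ and $\vartheta$. Fix such an $r$. By (12), (14) and compactness, (T2) then holds for all sufficiently small $\vartheta>0$.

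Finally, (T0)–(T4) persist under small changes of $(e,E)$. Rounding the entries to multiples of $2^{-m}$, for large $m$, gives the required test. ∎

**Theorem 1.** *There is a computable function $m(n,K,\varepsilon)$ with the following property. Consider any robust CMDP with $n$ states and $K$ constraints. Its finite action sets, its costs in $[0,1]$, its compact convex sets $\mathcal P(s)$ and its discount factor $\alpha\in(0,1)$ may be arbitrary. Then, for every $m\ge m(n,K,\varepsilon)$,*
$$v\le W_m\le v+\varepsilon.\tag{15}$$
*Consequently, for every $\gamma$ and $\xi$,*
$$z^*(\xi)\le z_m(\xi),\qquad z_m(\xi+\varepsilon\mathbf 1)\le z^*(\xi)+\varepsilon.\tag{16}$$
*Every feasible point of (6) yields a feasible policy for (2) with objective value at most $z$.*

*Proof.* Let $\mathcal X$ be the set of pairs $(v,W)$ such that, for every $s$,

- $v(s,\cdot)$ is the support function of a nonempty compact subset of $[0,1]^{K+1}$;
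- $W(s,\cdot)$ is the support function of a nonempty compact subset of $[-2K-7,\,2K+7]^{K+1}$.

The nonempty compact subsets of a cube form a compact space in the Hausdorff metric. Hence $\mathcal X$ is compact in the uniform norm, and so is its subset $\mathcal X'$ defined by $\max(W-v)\ge7\kappa$.

By Lemma 5, every pair in $\mathcal X'$ passes some test. All pairs in a neighborhood pass the same test with at least half the margin. Take a finite subcover and note that $\mathcal D_m\subset\mathcal D_{m+1}$. We obtain $m_0$ and $\mu_0>0$ such that every pair in $\mathcal X'$ passes a test of level $m_0$ with margin at least $\mu_0$.

To make this effective, let $\mathcal X_m\subset\mathcal X$ be the finite set of pairs generated by subsets of the grid $2^{-m}\mathbb Z^{K+1}$. Every pair in $\mathcal X$ is within $2^{-m}$ of a pair in $\mathcal X_m$. Define $m(n,K,\varepsilon)$ as the least $m$ such that $2^{1-m}\le\kappa$ and every pair in $\mathcal X_m\cap\mathcal X'$ passes a test of level $m$ with margin at least $5\cdot2^{-m}$.

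This condition holds for all large $m$, by the preceding argument. For each $m$ it is a first-order sentence over the reals, because the functions in $\mathcal X_m$ are piecewise linear with rational coefficients. It is therefore decidable by Tarski's theorem [20], and $m(n,K,\varepsilon)$ is computable.

Let $m=m(n,K,\varepsilon)$, and take a pair in $\mathcal X$ with $\max(W-v)\ge\varepsilon=8\kappa$. A nearest pair in $\mathcal X_m$ lies in $\mathcal X'$ and passes a test with margin at least $5\cdot2^{-m}$. The margin changes by at most $4\cdot2^{-m}$ between the two pairs, so the original pair passes the same test. That test also has every higher level.

Now consider a robust CMDP and any $m\ge m(n,K,\varepsilon)$. The ellipsoids of $\mathcal D_m$ lie in $[-K-3,K+3]^{K+1}$. Since $0\le TW_m\le1$, (5) gives $|\chi_m(s,g)|\le K+4$. Together with Lemma 1(ii), this shows that $(v,W_m)\in\mathcal X$. By Lemma 4, this pair passes no test of level $m$. Hence $\max(W_m-v)<\varepsilon$, and (15) follows from Lemma 2.

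Let $Y_m(s)$ be the convex hull of the translated ellipsoids at $s$. Its support function is $W_m(s,\cdot)$. Lemma 1 and (15) give
$$Z(s)+\varepsilon\mathbf 1\ \subset\ Y_m(s)+\mathbb R^{K+1}_+\ \subset\ Z(s).$$
The constraints of (6) say that $(z,\xi)$ dominates a point of $\sum_s\gamma(s)Y_m(s)$. This proves (16) and the last assertion. ∎

The relaxation of the bounds in (16) can be removed for strictly feasible problems.

**Assumption 1.** For a given rational $\varsigma\in(0,1]$, some policy satisfies every constraint in (2) with slack at least $\varsigma$.

Let $\varepsilon\le\varsigma$. The convex set $\sum_s\gamma(s)Z(s)$ contains $(z^*(\xi),\xi)$ and $(1,\xi-\varsigma\mathbf 1)$. Combining them, with weight $\varepsilon/\varsigma$ on the second, gives $z^*(\xi-\varepsilon\mathbf 1)\le z^*(\xi)+\varepsilon/\varsigma$. Hence, for $m\ge m(n,K,\varepsilon)$,
$$z^*(\xi)\le z_m(\xi)\le z^*(\xi)+2\varepsilon/\varsigma.\tag{17}$$
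Thus (6) gives an exactly feasible, near-optimal policy.

For the next result, recall that sets definable in an o-minimal expansion of the real field are closed under first-order constructions. Moreover, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components [21]. Semialgebraic sets form such a structure, and so do the sets definable with the exponential function [22]. This covers (1) as well as relative entropy balls.

**Theorem 2.** *Fix the state and action sets, $K$, $\varepsilon$ and $\varsigma$.*

(i) *Fix also the dimensions in (1). Under Assumption 1, a number in $[z^*,z^*+\varepsilon]$ can be found with a number of additions, subtractions, multiplications and comparisons bounded by a computable function of the fixed quantities. The bound does not depend on $\alpha$, $\gamma$, $\xi$, the costs, $\bar p$, or the coefficients in (1).*

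(ii) *Consider a family of instances definable in an o-minimal expansion of the real field. There is an integer $N$ such that, for every instance in the family, $(0,1)$ splits into at most $N$ intervals with the following property. On each interval, $z^*$ varies by at most $\varepsilon$ over the discount factors for which Assumption 1 holds. In particular, if Assumption 1 holds for all $\alpha$ near $1$, then $z^*$ converges as $\alpha\to1$.*

*Proof.* Take $m=m(n,K,\varepsilon\varsigma/4)$. By (17), under Assumption 1,
$$0\le z^*\le z_m\le z^*+\varepsilon/2\le2.$$
Equations (4)–(6) and $\Lambda\chi_m=\chi_m$ define $z_m$ by a single first-order formula in $\alpha$ and the other data.

For (i), apply quantifier elimination [20] to the conditions $z_m\le j\varepsilon/2$, for $0\le j\le\lceil4/\varepsilon\rceil$. This produces finitely many polynomial sign tests, which depend only on the fixed quantities. Evaluate them on the data, and return $j\varepsilon/2$ for the least $j$ whose condition holds.

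For (ii), the sets $\{\alpha:j\varepsilon/2\le z_m<(j+1)\varepsilon/2\}$, for the same range of $j$, form finitely many definable families. These sets and the complement of their union have a uniformly bounded number of components. The components are the required intervals, some of which may be single points. Since $\varepsilon$ is arbitrary, the last assertion follows from the Cauchy criterion. ∎

**Remark 1.** In Theorem 2(ii), the family may consist of all instances of (1) with given dimensions. Then $N$ does not depend on how small the transition probabilities are. The same proof applies along any definable curve of instances, so the discount factor and the radius of the uncertainty set may vary together.

## 4 Machine replacement problem

We now show that the ellipsoids in Theorem 1 cannot be replaced by points. The same example shows that the restriction to stationary policies can be costly.

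A machine has two components, numbered $0$ and $1$. At each time the owner chooses an action $a\in\{0,1\}$, which keeps a replacement for component $a$ on standby. There are two working states $s^0,s^1$, which record the latest sensor reading. There are also three absorbing states, $\mathrm{fail}^0$, $\mathrm{fail}^1$ and $\mathrm{replaced}$. The cost $d^k$ equals $1$ in $\mathrm{fail}^k$ and $0$ elsewhere, so $K=1$. The system starts at $s^0$.

For $\alpha\ge63/64$, put
$$\rho=\frac{1-\alpha}{\alpha},\qquad \delta=4\sqrt{1-\alpha},\qquad \nu=2(1-\alpha).$$
Then $\alpha\rho=\nu/2$ and $\alpha(1-\rho)=1-\nu$. At each working state, an uncertain parameter $u\in[-1,1]$ describes which component is more worn.

- With probability $\rho$, the machine breaks down. Component $0$ is the cause with probability $(1+u)/2$, and component $1$ otherwise. If the cause is $k$, the next state is $\mathrm{replaced}$ when $a=k$ and $\mathrm{fail}^k$ when $a\neq k$.
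- Otherwise, the next state is $s^0$ with probability $(1+\delta u)/2$, and $s^1$ with the remaining probability.

The uncertainty set at each working state is a segment, which is a special case of (1).

A policy with *$M$ memory states* draws its action from a law that depends on the current state and memory. It draws the next memory from a law that depends also on the action and the next state. Stationary policies have $M=1$. Part (ii) below adapts the finite-memory testing bound of Hellman and Cover [23].

**Proposition 1.**

(i) *Some history-dependent policy has $J^0\le0.13$ and $J^1\le0.13$.*

(ii) *Every policy with $M$ memory states has $J^0+J^1\ge\frac12-16M\sqrt{1-\alpha}$. This holds even if nature must keep $u$ constant.*

*Proof.* (i) Define
$$W(\mathrm{fail}^k,x)=x_k,\qquad W(\mathrm{replaced},x)=0,\qquad W(s^i,x)=\tfrac12\big(x_0x_1+\tfrac1{100}\big).$$
At the absorbing states, $TW=W$.

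At a working state, let the arrays $p^0,p^1$ have parameters $u_0,u_1$, and put $t=x_0x_1(u_0-u_1)/2$. Bound the minimum in (4) by the average that gives weight $x_a$ to action $a$. Breakdowns contribute $\alpha\rho(x_0x_1+t)$ to this average.

Given no breakdown, the posterior $x_0'$ has mean $x_0$ and variance $\delta^2t^2/(q(1-q))\ge4\delta^2t^2$, where $q$ is the conditional probability of $s^0$. Hence the conditional mean of $x_0'x_1'$ is at most $x_0x_1-4\delta^2t^2$. Using $\delta^2=8\nu$ and $\nu\le1/32$, we obtain
$$2(TW-W)\le\max_{t\in\mathbb R}\big\{\nu t-32\nu(1-\nu)t^2\big\}-\frac{\nu}{100}=\frac{\nu}{128(1-\nu)}-\frac{\nu}{100}\le0.$$
Thus $v(s^0,\cdot)\le W(s^0,\cdot)\le0.13$. By Lemma 1(ii), $(0.13,0.13)\in Z(s^0)$.

(ii) Fix $u=\pm1$. Until the breakdown, the pair (state, memory) follows a Markov chain on at most $2M$ points. Modify this chain so that it restarts from its initial law with probability $\nu$ at each step. The reachable points are the same for both signs, and both modified chains are irreducible on them. Let $\pi_\pm$ be their stationary laws, and let $\varphi(a|i)$ be the probability of action $a$ at the point $i$. Summing over the breakdown time gives
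$$J^0\ge\tfrac12\sum_i\pi_+(i)\varphi(1|i),\qquad J^1\ge\tfrac12\sum_i\pi_-(i)\varphi(0|i).$$

Each transition probability of either chain is at least $(1-\delta)/(1+\delta)\ge1-2\delta$ times the corresponding probability of the other. By the Markov chain tree theorem [24], each stationary probability is a ratio of two homogeneous polynomials in the transition probabilities, with nonnegative coefficients and degree less than $2M$. Therefore
$$\pi_-(i)\ge(1-2\delta)^{4M}\pi_+(i)\ge(1-8M\delta)\,\pi_+(i).$$
Adding the two bounds gives $J^0+J^1\ge\frac12(1-8M\delta)$, as claimed. ∎

With $\xi_1=0.15$, the optimal value of (2) is at most $0.13$. Every feasible stationary policy costs at least $0.35-16\sqrt{1-\alpha}$.

Now suppose that a supersolution within $0.04$ of $v$ is generated by polytopes with at most $M$ vertices each. In the policy of Appendix A, replace each remembered vector by a random vertex with that mean. The resulting policy has $M$ memory states, and both of its costs are at most $0.17$ for every constant $u$. Proposition 1(ii) then forces
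$$M\ge\frac{1}{100\sqrt{1-\alpha}}.$$
By Theorem 1, one fixed list of ellipsoids attains the same accuracy for every $\alpha$, in this problem and in every other problem with five states and one constraint.

## 5 Conclusion

Classical CMDPs and unconstrained robust MDPs both have finite formulations whose size does not depend on the discount factor. We have shown that robust CMDPs over history-dependent policies share this property up to any prescribed accuracy, for every compact convex $s$-rectangular uncertainty set. The formulation uses a universal list of ellipsoids, and no bounded number of points can play the same role.

Two questions remain. The first is the growth of $m(n,K,\varepsilon)$, which decides whether the scheme can be made practical. The second concerns history-dependent policies under time-invariant uncertainty. Our policies are feasible in that model and, up to the prescribed accuracy, no worse than any stationary policy. A policy that learns the fixed transition probabilities may do better still.

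## Appendix A Dual formulation of the robust problem

*Proof of Lemma 1.* Let $Y(s)$ be nonempty compact convex sets with support functions $W(s,\cdot)$. Let $\mathcal BY(s)$ be the set of vectors $z$ for which there are a distribution $\varphi$ on $A(s)$ and vectors $z(a,s')\in Y(s')$ with
$$z_k\ge\max_{p\in\mathcal P(s)}\sum_a\varphi(a)\Big[(1-\alpha)d^k(s,a)+\alpha\sum_{s'}p(s'|a)z_k(a,s')\Big]\qquad\text{for all }k.\tag{18}$$

Substitute $\zeta(a,s')=\varphi(a)z(a,s')$. This is a change of variables of the kind used in [8, Lemma 1]. The pairs $(\varphi,\zeta)$ range over a compact convex set, and the sum in (18) is linear in them. Hence $\mathcal BY(s)$ is closed, convex, and stable under adding $\mathbb R^{K+1}_+$.

To find its support function, weight (18) by $x\in\Delta$ and minimize over $(\varphi,\zeta)$. The minimax theorem allows us to exchange this minimum with the maximum over $(p^0,\dots,p^K)$. The result is $TW(s,x)$. Consequently, $TW\le W$ if and only if $Y(s)\subset\mathcal BY(s)$ for all $s$.

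(i) Start with $z\in Y(s)$, and choose $\varphi$ and $z(a,s')$ satisfying (18). Play $\varphi$, replace $z$ by $z(a,s')$ after observing $(a,s')$, and repeat. Let $z(t)$ be the vector held at time $t$. Against every policy of nature, iterating (18) gives
$$z_k\ge(1-\alpha)\sum_{t<N}\alpha^t\,\mathbb E\,d^k(s_t,a_t)+\alpha^N\,\mathbb E\,z_k(N).$$
The vectors $z(N)$ are bounded. Letting $N\to\infty$ shows that $z\in Z(s)$.

(ii) Let $Y(s)\subset[0,1]^{K+1}$ be the closed convex hull of the vectors $J(s,f)$. Nature may choose its continuation separately after each $(a,s')$. Thus $J(s,f)$ satisfies (18), with $z(a,s')$ equal to the cost vectors of the continuation policies. It follows that $Y(s)\subset\mathcal BY(s)$, so $TW\le W$. By (i), $Z(s)=Y(s)+\mathbb R^{K+1}_+$.

Playing one step of (18) and then using (i) shows that $\mathcal BY(s)\subset Z(s)$. Hence $TW\ge W$, and so $W=v$. ∎

## Appendix B Regular contact points

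We use the following form of Alexandrov's theorem [25, Theorems 13.2 and 13.51]. At almost every point of an open convex set, a finite concave function is differentiable, and its gradient is differentiable relative to the set where the gradient exists. At such a point the function has the corresponding second-order Taylor expansion.

**Lemma 6.** *Let finitely many concave functions on $\Omega$ be given. At almost every point of $\Omega$, each has a second-order Taylor expansion, and any two with the same gradient have the same Hessian.*

*Proof.* For two of the functions, let $\mathcal N$ be the set where their gradients exist and agree. Almost every point of $\mathcal N$ is a density point of $\mathcal N$ at which Alexandrov's theorem applies to both functions. If the Hessians differed at such a point, the gradients would differ on an open cone near it. This contradicts density. Discard the finitely many exceptional null sets. ∎

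The last lemma is a version of Jensen's lemma [18, Lemma A.3].

**Lemma 7.** *Let $\psi$ be continuous on $\Omega$, with $\psi+L\|\cdot\|^2$ convex. Let $\Gamma$ be the set of points that maximize $\psi(y)-b^Ty$ for some $b\in H_0$ with $\|b\|\le\kappa$. If $B(y,\sigma/2)\subset\Omega$ for every $y\in\Gamma$, then $\Gamma$ is not a null set.*

*Proof.* Let $y_1\in\Gamma$ correspond to $b_1$. Maximality gives an affine upper bound for $\psi$ that is tight at $y_1$. Convexity gives a quadratic lower bound that is tight there. Since $y_1$ is an interior point, the two slopes agree. Thus $b_1$ is determined by $y_1$, and
$$-L\|y-y_1\|^2\le\psi(y)-\psi(y_1)-b_1^T(y-y_1)\le0\qquad\text{for all }y\in\Omega.$$

Let $y_2\in\Gamma$ correspond to $b_2$, with $\|y_1-y_2\|\le\sigma/2$. The two upper bounds give
$$\psi(y)\le\psi(y_1)+b_1^T(y_2-y_1)+b_2^T(y-y_2).$$
With the lower bound at $y_1$, this yields $(b_1-b_2)^T(y-y_2)\le L\|y-y_1\|^2$. Choose $y-y_2$ of length $\|y_1-y_2\|$ in the direction of $b_1-b_2$. We obtain
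$$\|b_1-b_2\|\le4L\|y_1-y_2\|.$$

The map $y\mapsto b$ is therefore locally Lipschitz on $\Gamma$, and its image is a ball in $H_0$. A locally Lipschitz map between spaces of equal dimension sends null sets to null sets. Hence $\Gamma$ is not null. ∎
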